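# The Price of a Shared Latent Space in Confounded Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounded offline data can be used in model-based reinforcement learning (RL) by fitting one latent model to both offline and online trajectories. We ask how large this shared latent space must be when each data regime, taken alone, has a small latent model. The answer depends on how the expert's behaviour is modelled. If the behaviour model may read the history, two regimes with two latent states each can require $2^{\Theta(T)}$ shared states at horizon $T$. Below that size, joint likelihood maximization can predict near-certain success for a policy that almost always fails. If the behaviour model is memoryless, $n$-state approximations of the two regimes can always be merged into $T^{O(n)}$ states, at the cost of tripling the error and adding an inverse-polynomial term. We show that $T^{\Omega(n)}$ states are necessary, even if the error may grow by any constant factor.

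## 1 Introduction

When we learn a task, we keep only the part of the world that seems to matter. Someone who watches a locksmith can form a simple account of what she sees. Someone who tries the lock can form a simple account of what happens. If both accounts are right, is there a simple account of the two together?

This question underlies the method of Gasse, Grasset, Gaudron and Oudeyer [7]. They fit a single latent partially observable Markov decision process (POMDP) to observational data from a privileged expert and to interventional data from the learner. The shared latent dynamics let one dataset inform the other. Their correctness argument assumes a latent space at least as large as the true state space. But real state spaces are enormous, and latent models are useful because the data can often be described with far fewer states.

Suppose then that $n$ latent states describe the observational data, and that $n$ latent states describe the interventional data. One might expect a product of the two models, with a copy of the expert's action added, to describe both. We show that no bound in terms of $n$ and the alphabets is possible, and we determine the dependence on the horizon. We make three contributions.

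1. For the general model class of [7], the worst-case shared size is $2^{\Theta(T)}$, already for $n=2$. A smaller model that fits the log can be almost maximally wrong about interventions (Section 4).
2. For the memoryless class that [7] recommends in practice, we merge any two separate models into one of size $T^{O(n)}$ (Section 5.1).
3. We prove a matching lower bound of $T^{\Omega(n)}$ on a many-door tiger problem (Section 5.2).

## 2 Background

### 2.1 Notation

Actions and observations lie in finite sets $\mathcal A$ and $\mathcal O$. A history is $h_t=(o_0,a_0,\dots,o_t)$ with $t\le T$, and $hao$ denotes an extension of $h$ by one step. A *standard policy* chooses actions from the history alone. We write TV for total variation, MI for mutual information, and $y^\pm=\max(\pm y,0)$. Logarithms are natural.

### 2.2 Augmented latent models

**Definition 1** (Model). A model $q$ has a finite latent space and components $q_{init}(z)$, $q_{obs}(o|z)$, $q_{trans}(z'|z,a)$ and $q_{prv}(a|h,z)$. Its *observational law* is
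$$P_q(h_t)=\sum_{z_0,\dots,z_t}q_{init}(z_0)q_{obs}(o_0|z_0)\prod_{s<t}q_{prv}(a_s|h_s,z_s)\,q_{trans}(z_{s+1}|z_s,a_s)\,q_{obs}(o_{s+1}|z_{s+1}).$$
Its *interventional law* $Q_q(h_t)$ is the same sum without the factors $q_{prv}$. We write $Q_q^\pi$ for the trajectory distribution under a standard policy $\pi$.

Let $\mathcal Q_K$ be the class of models with at most $K$ states. Let $\mathcal M_K\subseteq\mathcal Q_K$ contain those whose behaviour model $q_{prv}(a|z)$ is memoryless.

An *environment*, including its expert, is a model with any finite number of states. We write $P$ and $Q$ for its two laws. Since $q_{prv}\le1$,
$$P(h)\le Q(h)\quad\text{for every history }h.\tag{1}$$
This is the lower bound in Theorem 1 of [7], a sequential form of Manski's bound [11].

**Definition 2** (Errors). The errors of a model $q$ are
$$d_{obs}(q)=\mathrm{TV}(P,P_q),\qquad d_{int}(q)=\max_\pi\mathrm{TV}(Q^\pi,Q_q^\pi),\qquad d(q)=\max\{d_{obs}(q),d_{int}(q)\}.$$

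Every standard policy is a mixture of deterministic ones, so deterministic policies suffice in $d_{int}$.

## 3 Merging the two regimes

### 3.1 Problem statement

Suppose that one $n$-state model has small $d_{obs}$ and another has small $d_{int}$. How many states are needed to make $d$ small?

### 3.2 A generic construction

Call a pair of nonnegative functions $(\tilde P,\tilde Q)$ on histories *subnormalized* if each has total mass at most one at time 0, and
$$\sum_{a,o}\tilde P(hao)\le\tilde P(h),\qquad\sum_o\tilde Q(hao)\le\tilde Q(h)\quad\text{for every }a.$$
A *summary* is a map $\sigma$ on histories such that $\sigma(h)$ determines the length and last observation of $h$, and $\sigma(hao)$ is a function of $(\sigma(h),a,o)$.

**Lemma 1.** *Let $\tilde P\le\tilde Q$ be a subnormalized pair, both functions of a summary with $w$ values. Then some $q\in\mathcal M_K$, with $K=(|\mathcal A|+1)w+1$, satisfies $P_q\ge\tilde P$ and $Q_q\ge\tilde Q$.*

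*Proof.* See Appendix A. ∎

Take $\sigma(h)=h$ and $(\tilde P,\tilde Q)=(P,Q)$. Normalization turns both inequalities into equalities. So for fixed alphabets, every environment has an exact shared model with $2^{O(T)}$ states.

## 4 With a history-dependent behaviour model

The exponential bound cannot be improved, even when both regimes are almost trivial.

**Guiding example.** *A door has three buttons. A long random code is displayed, and a complicated function of the code designates two of them. A hidden fair coin decides which of these two works. The third button works with probability 1/2. When you try the door, every button works half of the time, whatever the code. When you watch the expert, she seems to pick a designated button at random, and the door always opens.*

*Now take a shared model whose latent state is too small to evaluate the code. It can reproduce her record only if every pair of buttons contains a working one. Then two of the three buttons work, and the model gives a random button a success rate of at least 2/3.*

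With more buttons, the error becomes almost maximal.

**Theorem 1.** *For every $\gamma\in(0,1/4)$ there is $c>0$ with the following property. For every large even $T$, there is an environment with $\mathcal O=\{0,1\}$ and with $|\mathcal A|$ depending only on $\gamma$, together with a standard policy $\pi_0$, such that:*

1. *some model in $\mathcal Q_2$ has $d_{obs}=0$, and some model in $\mathcal Q_2$ has $d_{int}=0$;*
2. *$Q^{\pi_0}(o_T=1)\le\gamma$;*
3. *every $q\in\mathcal Q_K$ with $K\le2^{cT}$ and $d_{obs}(q)\le c$ has $Q_q^{\pi_0}(o_T=1)\ge1-\gamma$.*

The learning problem of [7] selects such a model. With $\lambda$ observational trajectories per interventional one, and exploration policy $\pi_0$, its population objective is
$$\lambda\,\mathbb E_P\log P_q+\mathbb E_{Q^{\pi_0}}\log Q_q^{\pi_0}.\tag{2}$$

**Corollary 1.** *There is $\lambda_0$, depending only on $\gamma$, such that in this environment, for $\lambda\ge\lambda_0$ and $2\le K\le2^{cT}$, every maximizer of (2) over $\mathcal Q_K$ has $Q_q^{\pi_0}(o_T=1)\ge1-\gamma$.*

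*Proofs.* See Appendix B. ∎

A learner that discards the log finds the true success rate with two latent states. A learner that ignores confounding predicts a rate close to one when $\lambda$ is large. The augmented learner makes the same mistake until its latent space is exponentially large. This is consistent with [7], since the true state space here is exponentially large too.

## 5 With a memoryless behaviour model

### 5.1 Polynomially many states suffice

Two separately fitted models need not satisfy (1), so they may have no common extension. They can nevertheless be repaired and merged, with an error that does not accumulate over time.

**Theorem 2.** *Let $q',q''\in\mathcal M_n$ satisfy $d_{obs}(q')\le\delta$ and $d_{int}(q'')\le\delta$, and let $0<\varepsilon<1/2$. Then some $q\in\mathcal M_K$ has $d(q)\le3\delta+\varepsilon$, where*
$$K\le|\mathcal A||\mathcal O|\left(\frac{T\log(3n|\mathcal A||\mathcal O|)}{\varepsilon}\right)^{O(n)}.$$

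*Proof.* See Appendix C. ∎

### 5.2 The exponent is optimal

The dependence on $T$ comes from a subtraction. A shared model must generate $Q-P$, which is the law of the episodes in which the learner departed from the expert's choices.

**Guiding example.** *A tiger is behind one of two doors, and each roar points to it with probability 0.85. The initial observation is blank, and so is every observation after one stops listening. A sequence of $l$ left and $r$ right roars has probability*
$$Q=\tfrac12\left(0.85^l\,0.15^r+0.15^l\,0.85^r\right)\ge(0.85\cdot0.15)^{(l+r)/2}.$$
*The right side is the law $P$ of a log in which the roars are fair coins and the expert keeps listening with probability $2\sqrt{0.85\cdot0.15}\approx0.71$ per step. By Lemma 1, the two regimes are compatible at every horizon.*

*Yet no finite memoryless model serves all horizons. In such a model, $Q>P$ exactly when some possible latent path passes through a state where the expert might have stopped. A finite automaton can recognize this condition. Here $Q>P$ exactly when $l\ne r$, which is not a regular language.*

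With many doors and faint roars, this obstruction survives approximation.

**Theorem 3.** *For every $C\ge1$ there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $T\ge n^{40}$, there are two environments, each with 2 actions and $2n+1$ observations, such that:*

*(a) In the first, some model in $\mathcal M_{n+2}$ has $d_{int}=0$ and some model in $\mathcal M_2$ has $d_{obs}=\delta$, while every $q\in\mathcal Q_K$ with $K\le T^{cn}$ has*
$$d(q)\ge C\delta+c/\sqrt n.$$

*(b) In the second, each regime is reproduced exactly by a model in $\mathcal M_{n^2}$, while every $q\in\mathcal Q_K$ with $K\le T^{cn}$ has $d(q)\ge c/n$.*

*Proof.* See Appendix D. ∎

Theorem 2 attains error $3\delta+1/T$ with $T^{O(n)}$ states. By part (a), $T^{\Omega(n)}$ states are necessary for this, even if 3 is replaced by any constant and the shared behaviour model may read the history.

### 5.3 Limitations of the analysis

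The matching bound in Theorem 3(a) uses $\delta>0$. When both regimes have *exact* $n$-state memoryless models, part (b) gives only $T^{\Omega(\sqrt n)}$, and we do not close the gap to $T^{O(n)}$. The errors in Theorem 3 do not shrink with $T$, but they do shrink with $n$. The exponent 40 has not been optimized. Corollary 1 concerns the population objective over $\mathcal Q_K$, and makes no claim about maximizers over $\mathcal M_K$.

## 6 Related work

**Sizes of latent confounders.** Ilse et al. [9] show that, for a single treatment, a latent copy of the treatment can replace all confounders. Lemma 1 is a sequential version of their idea. Zhang, Tian and Bareinboim [13] give finite canonical latent spaces for every causal diagram. In both works, mechanisms read their observed parents at no cost, so the memory needed to carry the past is not counted. Emadi [6] shows that interventional answers can have much longer descriptions than observational ones. In our examples both regimes are simple, and only their common model is large. We know of no earlier bounds on the shared size in terms of the separate sizes.

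**Instrumental variables.** An instrument constrains the joint law of the potential outcomes [1; 12], and the three-button argument is an inequality of this kind. Our environment has no instrument. However, by the two-source extraction property of the inner product [5], a function of the history behaves like one in every small model.

**Subtraction and positive realization.** It is known that a nonnegative difference of simple objects can be hard to represent without negative weights. Examples occur for positive linear systems [2], mixture models [10] and unambiguous automata [8]. Theorem 3 needs a bound that is robust in total variation and whose logarithm grows like $n\log T$.

**The coin problem.** Braverman, Garg and Woodruff [3] show that approximating $n$ random walks in a stream takes $\Omega(n\log T)$ bits, and Braverman et al. [4] extend this to several passes. We borrow their idea of charging information to each time scale. Their algorithms read uniform input and must output estimates. Our chain generates its own string, may be correlated with its future, and outputs no estimate. Lemma 3 therefore bounds a property of the generated distribution.

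## 7 Discussions

We have determined the worst-case cost of sharing a latent space between a confounded log and online experience. It is $2^{\Theta(T)}$ with a history-dependent behaviour model, and $T^{\Theta(n)}$ for merging memoryless approximations. In practice, checking a latent size on each dataset separately does not certify it for joint training, so the joint model should be checked on held-out interventional data. Our results are worst-case, and it remains to be seen how often the gap appears in natural environments. The proof of Theorem 2 also suggests an alternative to a shared discrete state: keep two separate filters, and couple them only through (1).

# Appendices

## A Proof of Lemma 1

Write $\tilde P(ha)=\sum_o\tilde P(hao)$. A state consists of $\sigma(h)$ and a label in $\mathcal A\cup\{*\}$, and it emits the last observation of $h$. One extra absorbing state receives all unassigned probability.

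The process arrives at each history either *on track* or *off track*. It arrives at $o_0$ on track with probability $\tilde P(o_0)$, and off track with probability $\tilde Q(o_0)-\tilde P(o_0)$. An on-track arrival at a non-final history $h$ gets label $a$ with probability $\tilde P(ha)/\tilde P(h)$. In all other cases the label is $*$.

When action $a$ is played, the process moves as follows.

- If the label is $a$, it arrives at $hao$ on track with probability $\tilde P(hao)/\tilde P(ha)$.
- Otherwise, it arrives at $hao$ off track with probability
$$\frac{\tilde Q(hao)-\tilde P(hao)}{\tilde Q(h)-\tilde P(ha)}.$$

We set $0/0=0$. By the assumptions, these probabilities are nonnegative, sum to at most one, and depend on $h$ only through $\sigma(h)$.

Intervene with the actions of $h$. We claim that the on-track mass at $h$ is $\tilde P(h)$ and the off-track mass is $\tilde Q(h)-\tilde P(h)$. If this holds at $h$, the two cases above have masses $\tilde P(ha)$ and $\tilde Q(h)-\tilde P(ha)$, so it holds at $hao$. Hence $Q_q\ge\tilde Q$.

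Let the expert play the label whenever the label is an action. The on-track mass is then again $\tilde P(h)$, so $P_q\ge\tilde P$. ∎

## B Proofs of Theorem 1 and Corollary 1

**The environment.** Let $k=\lceil1/\gamma\rceil$, $m=\lceil4k/\gamma\rceil$, $N=\binom mk$ and $T=2r$. The actions are *wait* and $m$ buttons. Number the $k$-subsets of buttons by $\mathbb Z_N$. Split $x=(o_0,\dots,o_{T-1})$ into halves $x',x''\in\{0,1\}^r$, and let $F(x)$ be the subset numbered $\langle x',x''\rangle\bmod N$.

The first observation, and each observation after a wait, is a fresh fair bit. After a button, the observation is a fresh Bernoulli$(1/k)$ bit, with one exception. At time $T-1$ the environment draws a hidden button uniformly from $F(x)$. That button then yields 1, and the other buttons of $F(x)$ yield 0.

The expert waits $T-1$ times and then presses the hidden button. The policy $\pi_0$ waits $T-1$ times and then presses a uniform button.

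Under intervention, every button yields 1 with probability $1/k$ after every history. So $Q$ has a two-state model, whose state records whether a button was just pressed. For $P$, use the same two states and let buttons always succeed. Let the behaviour model wait until time $T-1$ and then choose uniformly in $F(x)$. This proves claims 1 and 2.

**The lower bound.** Let $q\in\mathcal Q_K$ and $\varepsilon=d_{obs}(q)$. Run $q$ with $T-1$ forced waits. This produces $X=(X',X'')$ and the states $Z'=Z_{r-1}$ and $Z=Z_{T-1}$. Given $(Z',Z)$, the two halves of $X$ are independent. Let $g(z,b)$ be the probability that button $b$ yields 0 from state $z$.

Dropping the behaviour factors of the waiting steps can only increase a probability. Hence every set $E$ of strings satisfies
$$\Pr(X\in E)\ge2^{-T}|E|-\varepsilon.\tag{3}$$
For the same reason, $1-\varepsilon\le P_q(\operatorname{supp}P)\le\mathbb E\max_{b\in F(X)}(1-g(Z,b))$. That is,
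$$\mathbb E\min_{b\in F(X)}g(Z,b)\le\varepsilon.\tag{4}$$

We next show that $F(X)$ is almost uniform given $Z$. Put $\rho=\cos(\pi/2N)<1$ and $\Lambda=\rho^{-r/2}$, and assume $K\le\rho^{-r/8}$. Call a value of a half *heavy* if its conditional probability exceeds $\Lambda2^{-r}$ for some value of $(Z',Z)$. Each half has at most $K^22^r/\Lambda$ heavy values. Let $E$ be the product set on which neither half is heavy. By (3), $\Pr(X\notin E)\le\varepsilon+o(1)$ as $T\to\infty$.

For an $N$-th root of unity $\omega\ne1$, the matrix $\left(\begin{smallmatrix}1&1\\1&\omega\end{smallmatrix}\right)$ has operator norm $\sqrt{2+|1+\omega|}\le2\rho$. Its $r$-th tensor power has entries $\omega^{\langle x',x''\rangle}$. The conditional law of each half, restricted to non-heavy values, has squared Euclidean norm at most $\Lambda2^{-r}$. Therefore
$$\left|\mathbb E\big[1_E\,\omega^{\langle X',X''\rangle}\mid Z',Z\big]\right|\le\Lambda\rho^r=o(1).$$
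By Fourier inversion, every $k$-subset $f$ satisfies
$$\Pr(X\in E,\,F(X)=f\mid Z',Z)\ge\Pr(X\in E\mid Z',Z)/N-o(1).$$
With (4), this gives
$$\mathbb E\,\frac1N\sum_f\min_{b\in f}g(Z,b)\le2\varepsilon+o(1).$$

Let $\bar g(z)$ be the average of $g(z,b)$ over all buttons. The minimum over $f$ is at least the product over $f$. Draw the elements of $f$ one at a time without replacement. Each new factor has conditional mean at least $(\bar g(z)-k/m)^+$, so the average product is at least the $k$-th power of this number. By Jensen's inequality,
$$Q_q^{\pi_0}(o_T=0)=\mathbb E\,\bar g(Z)\le k/m+(2\varepsilon+o(1))^{1/k}.$$
Since $k/m\le\gamma/4$, claim 3 follows for small enough $c$. ∎

**Proof of Corollary 1.** Maximizing (2) is the same as minimizing
$$\lambda\,\mathrm{KL}(P\|P_q)+\mathrm{KL}(Q^{\pi_0}\|Q_q^{\pi_0}).$$
Modify the two-state model of $P$ so that buttons succeed with probability $1-1/\lambda$. For $\lambda\ge2$, its value is at most $2+\log\lambda$. Every maximizer of (2) therefore has $\mathrm{KL}(P\|P_q)\le(2+\log\lambda)/\lambda$. By Pinsker's inequality, $d_{obs}(q)\le c$ once $\lambda$ is large, and claim 3 applies. ∎

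## C Proof of Theorem 2

**Step 1: rounding.** Write $P'=P_{q'}$ and $Q'=Q_{q''}$. Because $q'$ is memoryless, $P'(h)=\|u(h)\|_1$ for forward vectors satisfying $u(hao)=u(h)M_{ao}$, where
$$M_{ao}(z,z')=q'_{prv}(a|z)\,q'_{trans}(z'|z,a)\,q'_{obs}(o|z').$$
The same holds for $Q'$, using $q''$ and omitting the behaviour factor.

Put $\eta=\varepsilon/(4(T+1))$ and $\theta=\eta/\big(n(|\mathcal A||\mathcal O|)^{T+1}\big)$. Run both recursions with rounding, at time 0 and after each update. Entries below $\theta$ become zero, and the others are rounded down to a power of $1-\eta$. Let $\bar P(h)$ and $\bar Q(h)$ be the norms of the rounded vectors.

The pair $(\bar P,\bar Q)$ is subnormalized, with $\bar P\le P'$ and $\bar Q\le Q'$. Rounding loses at most $2\eta$ of total mass per time step. So $\bar P$ has mass at least $1-\varepsilon/2$ at time $T$, and so does $\bar Q$ under each deterministic policy.

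The time, the last observation and the two rounded vectors form a summary $\sigma$. It has at most
$$(T+1)\,|\mathcal O|\,\big(3+\eta^{-1}\log(1/\theta)\big)^{2n}$$
values.

**Step 2: restoring (1).** We use the Snell envelope of the violations. Define backwards in time
$$V(h)=\max\Big\{0,\ \bar P(h)-\bar Q(h),\ \max_a\sum_oV(hao)\Big\},$$
omitting the last term at time $T$. By induction, $V$ is a function of $\sigma$. Let $v=\sum_{o_0}V(o_0)$.

Following the maximizing choices gives $v=\sum_{h\in\mathcal L}(\bar P(h)-\bar Q(h))$. Here $\mathcal L$ is a prefix-free set of histories, all consistent with one deterministic policy. By the assumptions and (1),
$$\sum_{\mathcal L}\bar P\le\sum_{\mathcal L}P+\delta\le\sum_{\mathcal L}Q+\delta\le\sum_{\mathcal L}Q'+2\delta\le\sum_{\mathcal L}\bar Q+2\delta+\varepsilon/2.$$
The last step holds because mass lost by $\bar Q$ at $h$ remains lost at time $T$. Hence $v\le2\delta+\varepsilon/2$.

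**Step 3: merging.** Set
$$\tilde P=\frac{\bar P}{1+v},\qquad\tilde Q=\frac{\bar Q+V}{1+v}.$$
This pair is subnormalized and satisfies $\tilde P\le\tilde Q$. Lemma 1 gives a model $q$ of the stated size.

Both $P_q$ and $P'$ dominate $\bar P/(1+v)$, whose mass is at least $1-\varepsilon/2-v$. So $\mathrm{TV}(P_q,P')\le2\delta+\varepsilon$. Under each deterministic policy, the same argument applies to $Q_q$ and $Q'$, which both dominate $\bar Q/(1+v)$. The triangle inequality gives $d(q)\le3\delta+\varepsilon$. ∎

## D Proof of Theorem 3

Let $\Sigma=\{\pm e_1,\dots,\pm e_n\}\subset\mathbb R^n$, and let $U$ denote the uniform law on strings over $\Sigma$. For $x\in\Sigma^T$ and a set of times $I$, put
$$S_I=\sqrt n\sum_{t\in I}x_t,\qquad S=S_{\{1,\dots,T\}},\qquad W=\frac{|S|^2/T-n}{\sqrt{2n}}.$$
Then $\mathbb E_U|S_I|^2=n|I|$. All limits below are as $n\to\infty$, uniformly over $T\ge n^{40}$.

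Under $U$, the statistic $W$ is nearly standard normal. We first show that a small latent chain, whose output has bounded density with respect to $U$, cannot make $W$ more concentrated. We then build environments in which $Q-P$ does so.

### D.1 A small-ball estimate

**Lemma 2.** *Let $n\ge16$, $|I|=\ell\ge n^3$ and $0<\zeta<1$. For every orthogonal projection $\Pi$ of rank $r$ and every $y\in\mathbb R^n$,*
$$U\big(|\Pi S_I-y|^2\le(r-\zeta n)\ell\big)\le2e^{-\zeta^2n/16}.$$

*Proof.* Let $s=\zeta/4$, let $g$ be a standard Gaussian vector, and let $\phi(\xi)=\frac1n\sum_j\cos(\sqrt n\,\xi_j)$. The Gaussian Fourier identity gives
$$\mathbb E_Ue^{-s|\Pi S_I-y|^2/(2\ell)}\le\mathbb E_g\big|\phi(\sqrt{s/\ell}\,\Pi g)\big|^\ell.$$
Except with probability $e^{-4n}$, we have $|g|\le4\sqrt n$. Every cosine argument $u$ then has $u^2\le s$, so $0\le\cos u\le1-(1-s)u^2/2$. The right side is therefore at most
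$$\mathbb E_ge^{-s(1-s)|\Pi g|^2/2}+e^{-4n}=(1+s-s^2)^{-r/2}+e^{-4n}\le e^{-sr/2+s^2n}+e^{-4n}.$$
Markov's inequality bounds the required probability by $e^{-s\zeta n/2+s^2n}+e^{-3n}\le2e^{-\zeta^2n/16}$. ∎

### D.2 What a small chain can generate

A *$K$-state chain* is a process $Z_0,(X_1,Z_1),\dots,(X_T,Z_T)$ in which $X_t\in\Sigma$, each $Z_t$ takes at most $K$ values, and $(X_t,Z_t)$ depends on the past only through $Z_{t-1}$.

**Lemma 3.** *Fix $\omega>0$, $\gamma>0$ and $B\ge1$. There is $c>0$ such that the following holds for large $n$, $T\ge n^{40}$ and $K\le T^{cn}$. Let $R=fU$ be a probability law with $\mathbb E_Uf^2\le B^2$, and let $\hat R$ be the law of $X$ in a $K$-state chain. Then*
$$|\mathbb E_Re^{i\omega W}|\le e^{-\omega^2/2}+\gamma+3\,\mathrm{TV}(R,\hat R).$$

*Proof.* Let $\Delta=\mathrm{TV}(R,\hat R)$. We may assume $\Delta,\gamma\le1/3$. Put $\Lambda=(2B/\gamma)^2$ and $G=\{x:\hat R(x)\le\Lambda U(x)\}$. Since $U(G^c)\le1/\Lambda$, the Cauchy–Schwarz inequality gives
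$$\beta:=\hat R(G^c)\le\Delta+\gamma/2\le1/2.$$
The characteristic functions under $R$ and $\hat R$ differ by at most $2\Delta$, so it suffices to prove
$$|\mathbb E_{\hat R}e^{i\omega W}|\le e^{-\omega^2/2}+\gamma/2+\beta.\tag{5}$$

Write $\Pr$ for the law of the chain, and $\nu=\Pr(\cdot\mid X\in G)$. Then $\nu(x)\le2\Lambda U(x)$. Fix a small $\zeta>0$, to be chosen last, and set
$$M=\lceil8\Lambda/\zeta^4\rceil,\qquad\lambda=\zeta^2n/100,\qquad c=\zeta^4/(5600\log M).$$

**Step 1: a scale at which the states carry little information.** Let $\ell_j=n^3M^j$, and let $J$ be the largest index with $\ell_J\le\sqrt T$. For large $n$, we have $J\ge\log T/(3\log M)$.

For $1\le j\le J$, a *window* of scale $j$ is an integer interval $(s,t]\subseteq(0,T]$ of length $\ell_j$. Its *core* is $I=(s+\ell_{j-1},\,t-\ell_{j-1}]$, and its *cost* is
$$D=\mathrm{MI}(X_I;Z_t\mid Z_s)+\mathbb E_\nu\,\mathrm{KL}\big(\nu(X_I\mid Z_s)\,\|\,U\big).$$
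The first term is computed under $\Pr$. By the Markov property, it is at most the entropy difference
$$H(Z_t\mid Z_{t-\ell_j})-H(Z_t\mid Z_{t-\ell_{j-1}}).$$
For fixed $t$, these differences telescope over $j$ to at most $\log K$.

For fixed $s$, the cores of different scales are disjoint. Relative entropy to a product measure is superadditive, so the second terms sum to at most
$$\mathbb E_\nu\,\mathrm{KL}(\nu(X\mid Z_s)\|U)=\mathrm{KL}(\nu(X)\|U)+\mathrm{MI}_\nu(X;Z_s)\le\log(2\Lambda)+\log K.$$

Some scale $\ell=\ell_j$ therefore has total cost at most $T\iota$, where
$$\iota=\frac{2\log K+\log(2\Lambda)}J\le7cn\log M.$$
Choose the cheapest residue class of $s$ modulo $\ell$. This gives $N$ consecutive disjoint windows, with $T/\ell-2\le N\le T/\ell$, whose average cost is at most $2\iota$.

**Step 2: most windows are regular.** Call one of these windows *regular* if its realized contents and endpoint states satisfy:

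1. $\Pr(X_I\mid Z_s,Z_t)\le e^{3\lambda}U(X_I)$;
2. $|S_{(s,t]}|^2\le n^2\ell$;
3. $|S_{(s,t]\setminus I}|^2\le\zeta^2n\ell$;
4. given $(Z_s,Z_t)$, conditions 1–3 hold together with probability at least $e^{-\lambda}$.

The likelihood ratio in condition 1 is the product of
$$\rho_1=\frac{\Pr(X_I\mid Z_s,Z_t)}{\Pr(X_I\mid Z_s)},\qquad\rho_2=\frac{\Pr(X_I\mid Z_s)}{\nu(X_I\mid Z_s)},\qquad\rho_3=\frac{\nu(X_I\mid Z_s)}{U(X_I)}.$$
If $\mathbb E\rho^{-1}\le1$, then $\mathbb E(\log\rho)^-\le1$, so $\rho>e^\lambda$ has probability at most $(\mathbb E\log\rho+1)/\lambda$. Apply this to $\rho_1$ under $\Pr$ and to $\rho_3$ under $\nu$. Also $\mathbb E_\nu\rho_2\le1$. Thus the event that $X\in G$ and condition 1 fails has probability at most $(D+2)/\lambda+e^{-\lambda}$.

By Markov's inequality under $U$, the corresponding bounds for conditions 2 and 3 are $\Lambda/n$ and $2\Lambda/(M\zeta^2)$. The probability that only condition 4 fails is at most $e^{-\lambda}$. So the fraction of irregular windows, multiplied by $1_G$, has expectation at most
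$$\frac{2\iota}\lambda+\frac{2\Lambda}{M\zeta^2}+o(1)\le\frac{\zeta^2}4+\frac{\zeta^2}4+o(1)\le\zeta^2.$$
Except with probability $\beta+\zeta$, at least $(1-\zeta)N$ windows are regular.

**Step 3: most directions keep their variance.** Let $\mathcal B$ consist of the states at all window endpoints, the set of regular windows, and all symbols outside the regular windows.

Given the endpoint states, the windows and the two leftover end pieces are independent. Regularity depends only on a window's own contents and endpoints. Hence the regular windows remain independent given $\mathcal B$. By conditions 1 and 4, each of their cores has conditional law at most $e^{4\lambda}U$.

For a regular window $w$, put $\xi_w=(S_w-\mathbb E[S_w\mid\mathcal B])/\sqrt T$. Then
$$S/\sqrt T=\mu+\sum_w\xi_w,$$
where $\mu$ is determined by $\mathcal B$. Let $\Gamma$ be the conditional covariance of the sum. Condition 2 gives
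$$|\xi_w|\le b:=2n\sqrt{\ell/T}\le1,\qquad\operatorname{tr}\Gamma\le n^2.$$
By Markov's inequality, $|\sum_w\xi_w|\le n^2$ and $|S|/\sqrt T\le n^2$ both hold on $G$, except with probability $o(1)$. Call $\mathcal B$ *good* if $|\mu|\le2n^2$ and at least $(1-\zeta)N$ windows are regular. Then $\mathcal B$ is good except with probability $\beta+\zeta+o(1)$.

Fix a good $\mathcal B$, a regular window $w$ with core $I$, and a projection $\Pi$ of rank $r>7\zeta n$. Apply Lemma 2 with $y=\Pi\,\mathbb E[S_w\mid\mathcal B]$. We have $|I|\ge(1-\zeta)\ell$ and $e^{4\lambda}e^{-\zeta^2n/16}\to0$. So with conditional probability $1-o(1)$,
$$|\Pi S_I-y|^2\ge(r-2\zeta n)\ell.$$
By condition 3, the rest of the window changes this vector by at most $\zeta\sqrt{n\ell}$. The squared norm thus remains at least $(r-4\zeta n)\ell$, and
$$\mathbb E\big[|\Pi\xi_w|^2\mid\mathcal B\big]\ge(r-5\zeta n)\,\ell/T.$$
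Summing over at least $(1-2\zeta)T/\ell$ windows gives $\operatorname{tr}(\Pi\Gamma)\ge r-7\zeta n$. This inequality is trivial for $r\le7\zeta n$. Let $\sigma_i$ be the eigenvalues of $\Gamma$, and let $\Pi$ project onto the eigenvectors with $\sigma_i<1$. We obtain
$$\sum_i(1-\sigma_i)^+\le7\zeta n.\tag{6}$$

**Step 4: Gaussian comparison.** Put $\theta=\omega/\sqrt{2n}$ and $\Phi(y)=e^{i\theta|y|^2}$. Up to a constant phase, $e^{i\omega W}=\Phi(S/\sqrt T)$.

Following Lindeberg, replace the $\xi_w$ one at a time by independent centred Gaussians with the same covariances. The Taylor terms of order at most two cancel. The third derivatives of $\Phi$ along unit vectors are $O((1+|y|)^3)$. Every hybrid sum has third absolute moment $O(n^6)$, since $|\mu|\le2n^2$, $\operatorname{tr}\Gamma\le n^2$ and $b\le1$. Each summand and its replacement have $p$-th moment $O(b^p)$ for $p\le6$. The total error is therefore
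$$O(n^6Nb^3)=O(n^9T^{-1/4})=o(1).$$

A real Gaussian $y$ with variance $\sigma$ and any mean satisfies $|\mathbb Ee^{i\theta y^2}|\le(1+4\theta^2\sigma^2)^{-1/4}$. By (6), $\sum_i\min(\sigma_i,1)^2\ge(1-14\zeta)n$. Diagonalizing $\Gamma$ gives
$$\big|\mathbb E[e^{i\omega W}\mid\mathcal B]\big|\le\prod_i\Big(1+\frac{2\omega^2}n\min(\sigma_i,1)^2\Big)^{-1/4}+o(1)\le e^{-(1-14\zeta)\omega^2/2}+o(1).$$
Averaging over $\mathcal B$ adds at most $\beta+\zeta+o(1)$. A small enough $\zeta$ gives (5). ∎

### D.3 From shared models to chains

Given $\alpha\in(0,1)$ and laws $P_0,R$ on $\Sigma^T$, define an environment with actions $\{0,1\}$ and a blank first observation. With probability $\alpha$ it has hidden type 0 and draws $x\sim P_0$. Otherwise it has type 1 and draws $x\sim R$. If $a_0=0$ it displays $x$, and if $a_0=1$ it displays uniform noise. Later actions have no effect. The expert plays the type, and then always plays 0.

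Forcing $a_0=0$ produces the law $Q_0=\alpha P_0+(1-\alpha)R$.

**Lemma 4.** *If $q\in\mathcal Q_K$ has $d(q)=\varepsilon<1-\alpha$, then some $K$-state chain has $\mathrm{TV}(R,\hat R)\le5\varepsilon/(1-\alpha)$.*

*Proof.* In $q$, draw $Z_0$, $O_0$ and the expert's first action $A^*$, but then force action 0 throughout. Let $X$ be the subsequent observations, with any blank replaced by $e_1$. Put $A_j(x)=\Pr(A^*=j,X=x)$.

The quantity $A_0(x)$ is at least the $P_q$-probability of a blank followed by $x$, with all actions 0. Hence $\sum_x(\alpha P_0-A_0)^+\le\varepsilon$. Also, the total mass of $A_0$ is within $\varepsilon$ of $\alpha$. Together these give $\|A_0-\alpha P_0\|_1\le3\varepsilon$.

Since $\|A_0+A_1-Q_0\|_1\le2\varepsilon$, we get $\|A_1-(1-\alpha)R\|_1\le5\varepsilon$. Conditioning on $A^*=1$ only changes the law of $Z_0$. So $A_1/\|A_1\|_1$ is the law of a $K$-state chain, and its $\ell_1$ distance to $R$ is at most $10\varepsilon/(1-\alpha)$. ∎

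Lemmas 3 and 4 combine as follows. Suppose that $\mathbb E_U(R/U)^2$ is bounded, and that for a constant $g\in(0,1)$,
$$|\mathbb E_Re^{i\omega W}|\ge e^{-\omega^2/2}+g.$$
Taking $\gamma=g/4$, we find that for large $n$, every $q\in\mathcal Q_K$ with $K\le T^{cn}$ has
$$d(q)\ge(1-\alpha)g/20.\tag{7}$$

### D.4 The many-door tiger

Let $\eta=\sqrt{n/T}$, and define
$$L_i=\prod_{t=1}^T(1+\eta x_{t,i}),\qquad Y=\frac1{\sqrt n}\sum_{i=1}^n(L_i-1).$$
The law $L_iU$ is i.i.d. It describes a tiger behind door $i$, which slightly biases the sign of the roars from that door.

Under $U$, we have $\mathbb EY=0$, $\mathbb EY^2=v:=(1+1/T)^T-1$ and $\mathbb EL_i^4\le e^7$. Given the door index of each symbol, the variables $L_i-1$ are independent and centred. Expanding $Y^4$ then shows that $\mathbb EY^4$ is bounded.

Let $N_i$ count the symbols from door $i$. By Chebyshev's inequality, with probability $1-o(1)$ all counts are $(1+o(1))T/n$. Given such counts, the pairs $\big(L_i-1,\ (\langle S,e_i\rangle^2-nN_i)/T\big)$ are independent and centred, with bounded fourth moments. Their two variances and their covariance are
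$$(1+\eta^2)^{N_i}-1\to e-1,\qquad\frac{2n^2N_i(N_i-1)}{T^2}\to2,\qquad\frac{n\eta^2N_i(N_i-1)}T\to1.$$
By Lyapunov's theorem, $(Y,W)$ converges in law to a centred Gaussian pair with variances $e-1$ and 1, and covariance $1/\sqrt2$. Since $\mathbb EY^4$ is bounded, $\mathbb E_U[Y^pe^{i\omega W}]$ converges for $p=0,1,2$, with respective limits
$$e^{-\omega^2/2},\qquad\frac{i\omega}{\sqrt2}\,e^{-\omega^2/2},\qquad\Big(e-1-\frac{\omega^2}2\Big)e^{-\omega^2/2}.\tag{8}$$

**Proof of (a).** For a large constant $\kappa$, put $m=\mathbb E_U(\kappa+Y)^-$ and
$$\alpha=1-\frac\kappa{\sqrt n},\qquad Q_0=\frac1n\sum_iL_iU,\qquad f=\frac{(\kappa+Y)^+}{\kappa+m},\qquad R=fU.$$
Then $R$ is a probability law and $\mathbb E_Uf^2\le3$. Since $Q_0/U=\alpha+(\kappa+Y)/\sqrt n$ is nonnegative and $\alpha>0$, we have $(1-\alpha)R\le Q_0$. So $\alpha P_0=Q_0-(1-\alpha)R$ defines a probability law $P_0$.

The interventional regime has an exact model with a start state, a noise state and $n$ tiger states. For the observational regime, use a start state that plays 0 with probability $\alpha$, followed by a noise state that plays 0. We have
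$$\alpha P_0-\alpha U=\frac{\kappa+Y-\kappa f}{\sqrt n}\,U,\qquad\mathbb E_U|\kappa+Y-\kappa f|=2m.$$
So this two-state model has observational error $\delta=m/\sqrt n$.

As $n\to\infty$, $m$ tends to a Gaussian tail expectation $m_\kappa\le e^{-\Omega(\kappa^2)}$. By (8),
$$\liminf|\mathbb E_Re^{iW}|\ge e^{-1/2}\sqrt{1+\frac1{2\kappa^2}}-\frac{2m_\kappa}\kappa.$$
Choose $\kappa$ so large that the right side exceeds $e^{-1/2}+1/(10\kappa^2)$, and that $Cm_\kappa<1/(400\kappa)$. For large $n$, (7) gives
$$d(q)\ge\frac1{200\kappa\sqrt n}\ge C\delta+\frac1{400\kappa\sqrt n}.$$

**Proof of (b).** Put
$$\alpha=\frac{2n}{2n+v},\qquad P_0=\frac1n\sum_iL_iU,\qquad R=\frac{Y^2}v\,U.$$
Expanding $Y^2$ gives
$$Q_0=\alpha P_0+(1-\alpha)R=\frac{n+\frac1n\sum_{i,j}L_iL_j}{2n+v}\,U.$$
Each $L_iL_jU$ is a positive multiple of an i.i.d. law. So the interventional regime has an exact model with $n(n+1)/2+2\le n^2$ states. The observational regime has an exact memoryless model with $n+2$ states.

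The density $Y^2/v$ has bounded second moment. By (8),
$$|\mathbb E_Re^{3iW}|\to\frac{9/2-(e-1)}{e-1}\,e^{-9/2}>1.6\,e^{-9/2}.$$
Thus (7) applies with $g=e^{-9/2}/2$. Since $1-\alpha\ge1/(2n+1)$, it gives $d(q)\ge c/n$. Taking $c$ small enough for both parts completes the proof. ∎
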